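\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eos}{\mathtt{eos}}

\title{The Query Cost of Removing Hidden Biases\\ from Conditioned Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditioning an autoregressive model on a global constraint is hard to do exactly, and practical samplers are biased. We determine how much of this bias is unavoidable for a given number of calls to the model. We take the worst case over black-box models whose next-token probabilities are all at least a fixed $\delta>0$, and measure bias by Kullback--Leibler divergence. For every constraint on sequences of length $n$, we prove a lower bound on the bias of samplers making $T$ calls. A sampler with $4n^3T$ calls and unrestricted side computation meets this bound within $O(\log n)$. For the constraint of ending at a prescribed length, the trade-off has a closed form: the limiting bias per token is piecewise linear in $(\log T)/n$, with a piece of every negative integer slope. For a fixed regular language, at each large length, either enumeration or rejection samples exactly at polynomial cost, or the bias stays linear until $T$ is exponential. For primitive automata, a tempered form of token masking has the best bias per token among samplers making subexponentially many calls. Under standard hardness assumptions, the two ends of the fixed-length curve remain lower bounds for succinctly represented models, one for arbitrary samplers and the other for efficiently trained autoregressive samplers.
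\end{abstract}

\section{Introduction}

A language or music model is often asked for a sequence with a prescribed form: a given length, a given ending, no forbidden pattern. The natural target is the law of the model conditioned on that form. Practical procedures approach this target by spending more calls to the model, on lookahead, particles, backtracking, or repeated trials.

Pachet and Roy \cite{pachet-roy} call the remaining distortion a hidden inferential bias. They prove that the normalization constant of the target is \#P-hard to compute, even when the constraint only fixes the position of $\eos$, and they deduce that exact left-to-right renormalization is intractable. Their argument does not measure the bias. It also uses transitions of probability zero, which a softmax layer never produces. This leaves open how large the bias must be for models of full support, how fast it falls as computation grows, and which constraints suffer from it.

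Other work gives partial answers. Botta et al.\ \cite{botta} hide a single string in a black-box model with zero probabilities, and show that finding a valid sequence then takes exponentially many calls. Under complexity assumptions, conditional laws need not have efficient autoregressive representations \cite{lin,kim}. Under cryptographic assumptions, some efficiently samplable laws are far from all efficient autoregressive models \cite{arnon,mazor}, even by a linear divergence \cite{mazor}. On the positive side, adaptive methods are exact or asymptotically exact \cite{park,parys}, and backtracking and particle methods are efficient when good approximate continuation masses are supplied \cite{rohatgi,golowich}. These results do not give the least bias attainable for a given constraint and budget.

We determine this quantity in the worst case over black-box models whose next-token probabilities are at least $\delta$. An example shows the form of the answer. Take two letters and $\eos$, let $\delta=1/5$, and condition on length exactly $n$. With about $2^{\tau n}$ calls, where $\tau>0$, the least worst-case bias is
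\[
n\cdot\max_{k=0,1,2,\dots}\Bigl(\frac{k}{k+1}-k\tau\Bigr)+o(n)\quad\text{bits}.
\]
With polynomially many calls it is $n-o(n)$ bits, which one also achieves by ignoring the model. Halving it takes about $2^{n/12}$ calls, and making it sublinear takes about $2^{n/2}$. The integer $k$ counts nested prefixes hidden in the model. A single hidden prefix accounts only for the term $k=1$.

Our main result is that nested hidden prefixes are the only obstruction, for every constraint, up to polynomial factors in the number of calls and in the probability ratios (Theorems~\ref{thm:lower} and~\ref{thm:upper}). We use it to find the best bias of local reweighting, to solve the fixed-length and inpainting problems, and to classify fixed regular constraints. We then transfer the two ends of the fixed-length curve to the succinct setting of \cite{pachet-roy}, assuming the randomized strong exponential time hypothesis for one and lossy functions for the other.

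\section{Setup}

Let $\Sigma$ be a vocabulary of size $\sigma\ge2$, let $n\ge2$, and fix $0<\delta<1/\sigma$. Let $\Delta$ be the set of probability vectors on $\Sigma$ whose entries are all at least $\delta$. A \emph{model} $P$ assigns a vector $P(\cdot\mid u)\in\Delta$ to each word $u$ of length less than $n$, and $P(x_{1:t})=\prod_{i\le t}P(x_i\mid x_{1:i-1})$. We write $\epsilon$ for the empty word, and $u\preceq x$ when $u$ is a prefix of $x$, possibly equal to it. Logarithms are natural. Implicit constants may depend on $\Sigma$, on $\delta$, and on any fixed automaton under discussion.

A \emph{constraint} is a nonempty set $C\subseteq\Sigma^n$, known to the sampler. Sentences of variable length, as in metrical constraints, are represented by leaving the tokens after the first $\eos$ unconstrained. Put
\[
F_P(u)=\sum_{x\in C,\ x\succeq u}P(x),\qquad Z_P=F_P(\epsilon),\qquad \pi_P(x)=\frac{P(x)\mathbf 1_C(x)}{Z_P}.
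\]

\begin{definition}[Unavoidable bias]
For an integer $T\ge1$, a $T$-call sampler is a randomized algorithm that adaptively submits at most $T$ words $u$, receives the vectors $P(\cdot\mid u)$, and outputs a word of $\Sigma^n$. If $Q_P$ is its output law, its bias on $P$ is $\KL(\pi_P\|Q_P)=\sum_x\pi_P(x)\log(\pi_P(x)/Q_P(x))$. We set
\[
B(T)=\inf_{T\text{-call samplers}}\ \sup_P\ \KL(\pi_P\|Q_P).
\]
\end{definition}

Our upper bounds control every ratio $\pi_P(x)/Q_P(x)$. Our lower bounds exhibit an event $E$ that is nearly certain under the target and is rarely produced. They then use the following consequence of the data processing inequality:
\begin{equation}\label{eq:dpi}
\KL(\pi\|Q)\ge\pi(E)\log\frac1{Q(E)}-\log2 .
\end{equation}

Let $g(u)$ be the least continuation mass of $u$ over all models. Thus $g=\mathbf 1_C$ on $\Sigma^n$, and
\[
g(u)=\min_{p\in\Delta}\sum_a p_a\,g(ua).
\]
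Fix a model $P^-$ attaining all these minima. For $|u|\le t\le n$, define the \emph{guaranteed mass}
\[
G_P(u,t)=\sum_{w\succeq u,\ |w|=t}P(w)g(w).
\]
This is the valid mass certain to lie below $u$ once the model has been inspected there down to depth $t$. It is nondecreasing in $t$, from $P(u)g(u)$ at $t=|u|$ to $F_P(u)$ at $t=n$. For fixed $t$, it cannot increase when $u$ is extended. In particular, it never exceeds $Z_P$.

\begin{definition}[Cuts]
For a set of cuts $A=\{t_1<\dots<t_k\}\subseteq\{1,\dots,n-1\}$, put $t_0=0$ and $t_{k+1}=n$, and let
\begin{equation}\label{eq:V}
V(A)=\max_P\ \sum_{x\in C}\frac{P(x)}{\max_{0\le i\le k}G_P(x_{1:t_i},t_{i+1})},
\qquad
\Gamma(T)=\max_A\bigl(\log V(A)-|A|\log T\bigr).
\end{equation}
\end{definition}

The denominator is at least $F_P(x_{1:t_k})\ge P(x)>0$. Hence the maximum exists by compactness, and $V(A)\le|C|$. Since $V(\emptyset)=1$, we have $0\le\Gamma(T)\le n\log\sigma$. As a function of $\log T$, the quantity $\Gamma$ is convex and piecewise linear with integer slopes.

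\section{A lower bound for every constraint}

\begin{theorem}\label{thm:lower}
For every constraint and every $T$-call sampler, there are a model $P$ and an event $E$ with
\[
\pi_P(E)\ge1-\frac1n,\qquad Q_P(E)\le3n^4e^{-\Gamma(T)}.
\]
Consequently $B(T)\ge\Gamma(T)-\log(6\sigma n^4)$.
\end{theorem}

\begin{proof}
The last claim follows from the first by \eqref{eq:dpi} and $\Gamma(T)\le n\log\sigma$. For the first, fix $A=\{t_1<\dots<t_k\}$ attaining $\Gamma(T)$ and a model $P$ attaining $V=V(A)$. Write $F,G$ for $F_P,G_P$. We construct many disjoint events, make each of them nearly certain in a modification of $P$, and count how many the sampler can find.

\emph{The events.} A node of level $j\in\{0,\dots,k\}$ is a word $u$ of length $t_j$ with $F(u)>0$. Its children are the nodes of level $j+1$ that extend it. Put
\[
H(u)=\max_{0\le i\le j}G(u_{1:t_i},t_{i+1})>0,
\]
and call $u$ \emph{heavy} if $F(u)\ge n^2H(u)$. The function $H$ is nondecreasing along each branch, and the denominator of $x$ in \eqref{eq:V} is $H(x_{1:t_k})$. No node of level $k$ is heavy, because there $H\ge F$. If the root is not heavy, then $V<n^2$, and $E=C$ suffices. Assume therefore that the root is heavy.

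For a child $w$ of a heavy node $v$, put $\omega(w)=\min\{1,F(w)/(n^2H(v))\}$. Every $x\in C$ passes through a first node $w$ that is not heavy, and the parent $v$ of $w$ is heavy. The words below $w$ contribute to \eqref{eq:V} at most
\[
\frac{F(w)}{H(w)}\le\min\Bigl\{n^2,\frac{F(w)}{H(v)}\Bigr\}=n^2\omega(w).
\]
The total weight $\omega$ of all children of heavy nodes is therefore at least $V/n^2$.

The children of any one heavy node $v$ have total weight at least $1$. Group them greedily into \emph{bundles} of weight in $[1,2)$, and discard a remainder of weight less than $1$. At least one bundle is formed, so the number formed is at least a third of the total weight of these children. Hence, for some $j<k$, at least $V/(3n^3)$ bundles have their parent at level $j$. Fix this $j$, and identify each such bundle with the event $E$ that a word begins with one of its members. These events are disjoint, and a bundle with parent $v$ satisfies
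\begin{equation}\label{eq:bundle}
P(E\cap C)\ge n^2H(v).
\end{equation}

\emph{The models.} Fix a bundle $E$ with parent $v$. For $0\le i\le j$, let $D_i$ be the set of words extending $v_{1:t_i}$. Let $D_{j+1}$ be the set of words extending a member of the bundle. These sets are nested. For a word $y$, let $i(y)$ be the largest $i\le j+1$ with $t_i\le|y|$. Define
\[
P_E(\cdot\mid y)=
\begin{cases}
P(\cdot\mid y),&y\in D_{i(y)},\\
P^-(\cdot\mid y),&\text{otherwise}.
\end{cases}
\]
Along each word of $E$, this model agrees with $P$. Along a word $x\in D_i\setminus D_{i+1}$ of length $n$, it generates the first $t_{i+1}$ tokens according to $P$ and the rest according to $P^-$. Therefore
\begin{equation}\label{eq:leak}
P_E(C\setminus E)\le\sum_{i=0}^{j}G(v_{1:t_i},t_{i+1})\le nH(v).
\end{equation}
Together with \eqref{eq:bundle}, this gives $\pi_{P_E}(E)\ge1-1/n$.

\emph{The count.} Fix the random coins of the sampler and run it on $P_E$. For $1\le i\le j+1$, let $\ell_i$ be the index of its first call in $D_i$, or $T+1$ if there is none. We claim that two bundles with the same sequence $(\ell_i)$ give the same execution.

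Suppose that the executions agree before the $m$th call. This call is then the same word $y$ in both. Put $i=i(y)$. If $i=0$, both answers come from $P$. If $i\ge1$ and $\ell_i>m$, both come from $P^-$. If $i\ge1$ and $\ell_i\le m$, the sets $D_i$ of the two bundles both contain the $\ell_i$th call. Two such sets are equal or disjoint, so they are equal, and the answers again agree. This proves the claim.

The output of an execution belongs to at most one event $E$. The sequence $(\ell_i)$ is nondecreasing, so the number of bundles for which the output on $P_E$ lies in $E$ is at most
\[
\binom{T+j+1}{j+1}=\prod_{i=1}^{j+1}\frac{T+i}{i}\le(j+2)T^{j+1}\le nT^k .
\]
Averaging over the coins gives $\sum_EQ_{P_E}(E)\le nT^k$. Some bundle therefore has $Q_{P_E}(E)\le3n^4T^k/V=3n^4e^{-\Gamma(T)}$.
\end{proof}

\section{A matching sampler}

The sampler below keeps a randomly thinned population of prefixes, in the tradition of \cite{aldous-vazirani}. It has no estimate of the true continuation masses. Its thinning rates come from the best lower bounds that could still be built below each prefix.

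\begin{theorem}\label{thm:upper}
For every constraint and every $T\ge1$, there is a $4n^3T$-call sampler that always outputs a word of $C$ and satisfies, for every model $P$ and every $x\in C$,
\[
\frac{\pi_P(x)}{Q_P(x)}\le87\,n^2\log_2(1/\delta)\;e^{\Gamma(T)}.
\]
In particular, $B(4n^3T)-O(\log n)\le\Gamma(T)\le B(T)+O(\log n)$.
\end{theorem}

\begin{proof}
The sampler first draws $z$ uniformly from the numbers $2^{-i}$ with $i$ an integer and $0\le i\le n\log_2(1/\delta)$. Since $\delta^n\le Z_P\le1$, the event
\begin{equation}\label{eq:guess}
Z_P\le z<2Z_P
\end{equation}
has probability at least $1/(2n\log_2(1/\delta))$.

\emph{The potential.} Put $R=nT$. Let $|u|<n$, and let $A=\{t_1<\dots<t_k\}$ be a subset of $\{|u|+1,\dots,n-1\}$. With $t_0=|u|$ and $t_{k+1}=n$, define
\[
\Psi_A(u)=\max_{P':\,P'(u)=P(u)}\ \sum_{x\in C,\ x\succeq u}
\frac{P'(x)}{\max\{z,\ \max_{0\le i\le k}G_{P'}(x_{1:t_i},t_{i+1})\}},
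\qquad
\Phi(u)=\sum_AR^{-|A|}\Psi_A(u).
\]
For $|x|=n$, put $\Phi(x)=\mathbf 1_C(x)P(x)/z$. The value $\Phi(u)$ depends on the unknown model only through $P(u)$. Since $\Psi_A(\epsilon)\le V(A)\le T^{|A|}e^{\Gamma(T)}$,
\begin{equation}\label{eq:root}
0<\Phi(\epsilon)\le(1+1/n)^{n-1}e^{\Gamma(T)}\le e^{1+\Gamma(T)}.
\end{equation}
Under \eqref{eq:guess} we claim that, for $|u|<n$,
\begin{equation}\label{eq:potential}
\sum_{x\succeq u,\ |x|=n}\Phi(x)\le\Phi(u),
\qquad
\sum_{w\succeq u,\ |w|=t}\Phi(w)\le R\,\Phi(u)\quad(|u|<t<n).
\end{equation}
For the first inequality, take $A=\emptyset$ and $P'=P$, for which the denominator is $z$. For the second, fix $A\subseteq\{t+1,\dots,n-1\}$. Let $P'$ agree with $P$ on words shorter than $t$, and agree below each $w$ with a maximizer for $\Psi_A(w)$. Then $G_{P'}(u,t)=G_P(u,t)\le z$, so this additional term changes no denominator. Thus $\sum_w\Psi_A(w)\le\Psi_{A\cup\{t\}}(u)$. Multiply by $R^{-|A|}$ and sum over $A$.

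\emph{The sampler.} Put $\rho(u)=\min_{v\preceq u}\Phi(v)/\Phi(\epsilon)$. Keep the empty word. Whenever a word $u$ of length less than $n$ is kept, call the model on $u$, and keep each $ua$ independently with probability $\rho(ua)/\rho(u)$. At the end, output a uniformly chosen kept word of length $n$. If there is none, or if the process would need more than $4n^3T$ calls, output a fixed word of $C$.

\emph{The analysis.} Assume \eqref{eq:guess}, and consider the process without its limit on calls. Each word $w$ is kept with probability $\rho(w)$. Fix $x\in C$. By the first inequality in \eqref{eq:potential}, the minimum defining $\rho(x)$ is attained at $x$. Hence, by \eqref{eq:root},
\[
\rho(x)=\frac{P(x)}{z\,\Phi(\epsilon)}\ge\frac{\pi_P(x)}{2e^{1+\Gamma(T)}}.
\]
Condition on $x$ being kept. A word $w$ whose longest common prefix with $x$ is $u$ is then kept with probability $\rho(w)/\rho(u)$. Let $v\preceq u$ attain the minimum defining $\rho(u)$. For $t>|u|$,
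\[
\sum_{w\succeq u,\ |w|=t}\frac{\rho(w)}{\rho(u)}\le\sum_{w\succeq v,\ |w|=t}\frac{\Phi(w)}{\Phi(v)},
\]
which is at most $R$ if $t<n$, and at most $1$ if $t=n$.

Sum over the proper prefixes $u$ of $x$ and over $t$. The conditional expected number of calls is at most $n+\binom n2R\le n^3T$. The conditional expected number of other kept words of length $n$ is at most $n$. By Markov's inequality, with conditional probability at least $1/2$ the limit on calls is respected and at most $4n$ words of length $n$ are kept. Therefore
\[
Q_P(x)\ge\frac1{2n\log_2(1/\delta)}\cdot\frac{\pi_P(x)}{2e^{1+\Gamma(T)}}\cdot\frac1{8n}.
\]
Since $32e<87$, the bound follows. The last claim combines it with Theorem~\ref{thm:lower}.
\end{proof}

\section{Local reweighting}

A \emph{local reweighting} is a sampler that draws each $x_i$ from a law depending only on $x_{1:i-1}$ and on the answers of the model at the prefixes of $x_{1:i-1}$. It makes $n$ calls and never inspects another branch. The best such rule is, up to $O(\log n)$, a variant of normalized maximum likelihood \cite{shtarkov} in its contextual form \cite{liu}.

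\begin{theorem}\label{thm:local}
For every constraint, some local reweighting satisfies $\pi_P(x)/Q_P(x)\le e^{\Gamma(1)}$ for all $P$ and all $x\in C$. Every local reweighting has bias at least $\Gamma(1)-\log(6\sigma n^4)$ on some model.
\end{theorem}

\begin{proof}
Let $A_*=\{1,\dots,n-1\}$. If $t_i\le t<t_{i+1}$, then $G_P(x_{1:t},t+1)\le G_P(x_{1:t_i},t_{i+1})$. Hence $V(A)\le V(A_*)$ for all $A$, and $\Gamma(1)=\log V(A_*)$. Define
\[
\Xi(u)=\max_{P'}\sum_{x\in C,\ x\succeq u}\frac{P'(x)}{\max_{0\le t<n}G_{P'}(x_{1:t},t+1)},
\]
where $P'$ ranges over the models that agree with $P$ at the proper prefixes of $u$. The term indexed by $x$ depends only on $P'$ at the proper prefixes of $x$. Maximizers for the different words $ua$ can therefore be combined, which gives $\sum_a\Xi(ua)\le\Xi(u)$. Also $\Xi(\epsilon)=V(A_*)$, and $\Xi(x)\ge\pi_P(x)$ for $|x|=n$. After $u$, draw $a$ with probability proportional to $\Xi(ua)$. Telescoping gives $Q_P(x)\ge\pi_P(x)/V(A_*)$.

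For the lower bound, use the bundles of Theorem~\ref{thm:lower} with $T=1$. The models $P_E$ and $P$ agree along every word of $E$, so a local reweighting has $Q_{P_E}(E)=Q_P(E)$. These numbers sum to at most $1$, which replaces the counting step.
\end{proof}

\begin{corollary}\label{cor:search}
For every constraint and every $T\ge2$,
\[
B(T)\ge\Gamma(1)-2\sqrt{n\log T\,\log(1/\delta)}-\log(6\sigma n^4/\delta).
\]
Thus $e^{o(n)}$ calls improve on the worst-case bias of the best local reweighting by only $o(n)$.
\end{corollary}

\begin{proof}
Let $A$ consist of the multiples of an integer $b$ in $\{1,\dots,n-1\}$. Every continuation of at most $b$ tokens has probability at least $\delta^b$ under $P^-$. So, for $|u|=t_i$,
\[
G_P(u,t_{i+1})\le\delta^{-b}P(u)g(u)\le\delta^{-b}G_P(u,t_i+1).
\]
Hence $V(A)\ge\delta^bV(A_*)$, and $\Gamma(T)\ge\Gamma(1)-b\log(1/\delta)-(n/b)\log T$. Take $b=\lceil\sqrt{n\log T/\log(1/\delta)}\,\rceil$ and apply Theorem~\ref{thm:lower}.
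\end{proof}

\section{Ending at a prescribed length}\label{sec:length}

We now treat the constraint behind the \#P-hardness theorem of \cite{pachet-roy}. Let $\Sigma$ consist of $q\ge2$ letters and $\eos$, and let $C=(\Sigma\setminus\{\eos\})^{n-1}\eos$. At each step, the probability of continuing lies between $q\delta$ and $1-\delta$. Put
\[
h=\log q,\qquad r=\log\frac{1-\delta}{q\delta}>0,\qquad
S_k=\sum_{i=0}^k(r/h)^i,\qquad c_k=h\Bigl(1-\frac1{S_k}\Bigr).
\]

\begin{theorem}\label{thm:length}
For this constraint, $\Gamma(T)=\sup_{k\ge0}(nc_k-k\log T)+O(1)$, uniformly in $T$. If $T\ge n$ and $(\log T)/n\to\tau\in[0,\infty)$, then
\[
\frac{B(T)}n\longrightarrow\beta(\tau)=\sup_{k\ge0}\,(c_k-k\tau).
\]
We have $\beta(0)=\min\{h,r\}$, and $\beta(\tau)=0$ exactly when $\tau\ge c_1=hr/(h+r)$. Every negative integer is the slope of $\beta$ on some interval.
\end{theorem}

\begin{proof}
For a set $A$ of $k$ cuts, put $M(A)=\min_{0\le i\le k}\bigl(ht_i+r(n-t_{i+1})\bigr)$. We first show that $\log V(A)=M(A)+O(1)$.

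A word $w$ of fewer than $n$ letters has $g(w)=(q\delta)^{n-1-|w|}\delta$, and its continuation mass is at most $(1-\delta)^{n-1-|w|}$ in any model. Thus $F_P(u)\le\delta^{-1}e^{r(n-t)}G_P(u,t)$ whenever $|u|\le t\le n$. Keep only the $i$th term in the denominator of \eqref{eq:V}, and sum over the $q^{t_i}$ possible prefixes. Minimizing over $i$ gives $V(A)\le\delta^{-1}e^{M(A)}$.

Conversely, let $P^+$ always give probability $\delta$ to $\eos$ and $(1-\delta)/q$ to each letter. A word $u$ of fewer than $n$ letters has $F_{P^+}(u)=Z_{P^+}q^{-|u|}$, and
\begin{equation}\label{eq:plus}
G_{P^+}(u,t)\le Z_{P^+}\,e^{-h|u|-r(n-1-t)}.
\end{equation}
Hence $V(A)\ge e^{M(A)-r}$.

Next we maximize $M(A)$. Average its $k+1$ terms with weights $(r/h)^i/S_k$. The coefficients of $t_1,\dots,t_k$ cancel, and the average is $nc_k$. So $M(A)\le nc_k$. All the terms are equal, and hence equal to $nc_k$, for the real cuts $t_i^*$ whose successive gaps satisfy
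\begin{equation}\label{eq:cuts}
r(t^*_{i+1}-t^*_i)=h(t^*_i-t^*_{i-1}),\qquad t^*_0=0,\quad t^*_{k+1}=n.
\end{equation}
Rounding these cuts down, and deleting zeros and repetitions, gives a set $A$ with $|A|\le k$ and $M(A)\ge nc_k-h$. This proves the formula for $\Gamma$.

The function $\beta$ is a finite supremum of nonincreasing affine functions, so it is continuous on $[0,\infty)$. The limit follows from Theorem~\ref{thm:lower}, together with Theorem~\ref{thm:upper} when $\tau>0$ and Theorem~\ref{thm:local} when $\tau=0$.

Finally, $c_0=0$ and $c_k\to\min\{h,r\}$. The increments $c_{k+1}-c_k=h(r/h)^{k+1}/(S_kS_{k+1})$ are positive, and they strictly decrease because $(r/h)S_k<S_{k+2}$. Thus the term $k\ge1$ is the largest for $c_{k+1}-c_k\le\tau\le c_k-c_{k-1}$, and the term $k=0$ is the largest for $\tau\ge c_1$.
\end{proof}

\begin{remark}
For $q=2$ and $\delta=1/5$, we have $h=r=\log2$ and $c_k=hk/(k+1)$. This is the example of the introduction. For $T=n^a$ with a fixed integer $a\ge4$, optimizing $k$ in the formula for $\Gamma$ gives $B(T)=n\log2-\Theta(\sqrt{n\log n})$. The square-root term in Corollary~\ref{cor:search} therefore has the right order.
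\end{remark}

\section{Inpainting}

When all the free tokens precede a fixed suffix, one cut is enough.

\begin{corollary}
Let $C=u\,\Sigma^m v$ with $m,|v|\ge1$, and put $\kappa=(1-(\sigma-1)\delta)/\delta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} apply with
\[
\Gamma(T)=\max\bigl\{0,\ \min\{m\log\sigma,\ |v|\log\kappa\}-\log T\bigr\}.
\]
\end{corollary}

\begin{proof}
We have $V(A_*)\le|C|=\sigma^m$. Moreover $G_P(u,|u|+1)\ge P(u)\delta^{|v|}$ and $Z_P\le P(u)(\kappa\delta)^{|v|}$, so $V(A_*)\le\kappa^{|v|}$. Hence every $V(A)$ is at most $\min\{\sigma^m,\kappa^{|v|}\}$. For the single cut $|u|+m$, take a model that is uniform in the gap and gives probability $\kappa\delta$ to each token of $v$. The two terms in the denominator of \eqref{eq:V} are $Z_P\kappa^{-|v|}$ and $Z_P\sigma^{-m}$, so this cut attains the bound.
\end{proof}

\section{Easy and hard regular constraints}

Pachet and Roy observe that a regular constraint can be intractable. With a probability floor, we can say which ones are: those whose solutions are exponentially many and also exponentially rare.

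\begin{theorem}\label{thm:dichotomy}
For every regular language $L$ there is $c>0$ such that, for each sufficiently large $n$ with $C=L\cap\Sigma^n$ nonempty, exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $|C|\le n^{1/c}$. Enumeration samples exactly with polynomially many calls.
\item $Z_P\ge c$ for every model. Rejection samples exactly with $O(n)$ expected calls.
\item $e^{cn}\le|C|\le e^{-cn}\sigma^n$, and $B(T)\ge cn-\log T$ for every $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases exclude each other for large $n$, since (ii) applied to the uniform model gives $|C|\ge c\sigma^n$.

Take a complete deterministic automaton for $L$ with initial state $s_0$. Choose $p\ge1$ such that the $p$th Boolean power of its adjacency matrix is idempotent. Call $s'$ a \emph{successor} of $s$ if some word of length $p$ leads from $s$ to $s'$. This relation is transitive. Call $s$ \emph{recurrent} if it is a successor of each of its successors. By finiteness, every state has a recurrent successor.

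Write $n=pm+\ell$ with $p\le\ell<2p$. There are finitely many values of $\ell$, so we may fix one. Call a state \emph{useful} if it accepts some word of length $\ell$. By idempotence, this is equivalent to accepting some word of length $\ell+jp$, for any given $j\ge0$.

Suppose that $s_0$ has a useful recurrent successor $s$. All successors of $s$ are then useful. Any model reaches $s$ at time $p$ with probability at least $\delta^p$. It is then in a useful state at time $pm$, from which it accepts with probability at least $\delta^\ell$. This is case (ii).

Otherwise, let $U$ be the set of useful successors of $s_0$. Let $M$ be the $U\times U$ matrix counting the words of length $p$ between these states, and let $\xi$ be its spectral radius. Every state of $U$ has a recurrent successor, which lies outside $U$. The row sums of $M$, and hence $\xi$, are thus at most $\sigma^p-1$. Every accepted word is in $U$ at times $p,2p,\dots,mp$. Writing $\|\cdot\|$ for the sum of the entries, we get
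\[
\|M^{m-1}\|\le|C|\le\sigma^{3p}\|M^{m-1}\|.
\]
If $\xi\le1$, the Jordan form of $M$ gives case (i). If $\xi>1$, then $\xi^j\le\|M^j\|=O(j^{|U|}\xi^j)$, which gives the bounds on $|C|$ in (iii). It remains to bound the bias in this case.

Put $j=\lfloor m/2\rfloor$ and $t=pj$. A word $u$ of length $t$ has $N(u)\le\sigma^{2p}\|M^{m-j}\|$ valid completions. Let $y_u=N(u)/|C|$, and let $\mu(w)$ denote the continuation mass of any word $w$ under the uniform model. Since $1<\xi<\sigma^p$, there is $c'>0$ such that $y_u\le e^{-c'n}$ and $\mu(u)\le e^{-c'n}$ for all $u$ of length $t$.

Put $\theta=\sigma\delta<1$. Let $P$ be uniform on the first $t$ tokens. At every later word $w$, let it give $\delta$ to each token and the remaining $1-\theta$ to a token maximizing $\mu(wa)$. We use a boosting inequality known from biased random walks \cite{haslegrave}. If $\mu^*=\max_a\mu(wa)>0$, then
\[
\sum_aP(a\mid w)\Bigl(\frac{\mu(wa)}{\mu^*}\Bigr)^{\theta}
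\ge1-\theta+\theta\,\frac{\mu(w)}{\mu^*}
\ge\Bigl(\frac{\mu(w)}{\mu^*}\Bigr)^{\theta}.
\]
The first step uses $y^\theta\ge y$ on $[0,1]$, and the second is the weighted inequality of arithmetic and geometric means. By backward induction, $F_P(u)\ge\sigma^{-t}\mu(u)^\theta$ for $|u|=t$. On the other hand, $g\le\mu$ gives $G_P(\epsilon,t)\le\sigma^{-t}\sum_{|w|=t}\mu(w)$. Summing over the words $u$ with $N(u)>0$,
\[
V(\{t\})\ge\sum_u\min\Bigl\{1,\frac{F_P(u)}{G_P(\epsilon,t)}\Bigr\}
\ge\sum_uy_u\min\bigl\{y_u^{-1},\ \mu(u)^{\theta-1}\bigr\}\ge e^{(1-\theta)c'n}.
\]
Theorem~\ref{thm:lower} now gives (iii), after decreasing $c$.
\end{proof}

For instance, a fixed rhyme at the end of an otherwise free sequence is in case (ii). So is the parity constraint that is hard in \cite{botta}, where zero probabilities are allowed. A prescribed length, as in Section~\ref{sec:length}, is in case (iii).

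\section{Tempered masking}

Fix a deterministic automaton with at least one accepting state, in which missing transitions reject. Assume that it is \emph{primitive}: for some $d$, every state leads to every state by a word of length exactly $d$. Let $C$ be its set of accepted words of length $n\ge d$. In this case an asymptotically optimal local rule has a simple form.

For $\alpha\in[0,1]$, define operators on nonnegative functions of the state by
\[
(K_\alpha f)(s)=\max_{p\in\Delta}\sum_ap_a^\alpha f(sa),\qquad
(K_-f)(s)=\min_{p\in\Delta}\sum_ap_af(sa),
\]
where the sums run over the transitions defined at $s$. We show below that they have positive eigenvectors. Call the eigenvalues $\Lambda(\alpha)$ and $\lambda$, and put
\[
\beta_*=\min_{0\le\alpha\le1}\bigl(\log\Lambda(\alpha)-\alpha\log\lambda\bigr).
\]
Fix a minimizing $\alpha$. Let $W(u)$ be the value of $K_\alpha^{\,n-|u|}\mathbf 1_{\mathrm{accept}}$ at the state reached by $u$, or $0$ if $u$ uses a missing transition. These weights come from one backward pass over the automaton and do not depend on the model.

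\begin{theorem}\label{thm:tempered}
For a primitive automaton, the rule
\[
Q_P(a\mid u)\ \propto\ P(a\mid u)^\alpha\,W(ua)
\]
has bias at most $\beta_*n+O(1)$ on every model. Moreover $\Gamma(1)\ge\beta_*n-O(\sqrt{n\log n})$. Hence $B(T)=\beta_*n+o(n)$ whenever $n\le T\le e^{o(n)}$.
\end{theorem}

\begin{proof}
Let $K$ be any of these operators. It is continuous, monotone and positively homogeneous. Primitivity gives $\delta^d\max f\le K^df\le\sigma^d\max f$ at every state. Brouwer's theorem, applied to $f\mapsto Kf/\|Kf\|_1$ on the simplex, gives an eigenvector. By the preceding bounds, its entries are within a constant factor of each other, and its eigenvalue lies in $[\delta,\sigma]$.

For a nonempty set $S$ of states, compare $K^d\mathbf 1_S$ with this eigenvector. For $j\ge d$, every entry of $K^j\mathbf 1_S$ is then within a constant factor of the $j$th power of the eigenvalue. The constants are uniform in $\alpha$. So $\log\Lambda$ is a uniform limit of continuous functions, and the minimum defining $\beta_*$ exists. We also obtain
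\[
W(\epsilon)=\Theta(\Lambda(\alpha)^n),\qquad g(\epsilon)=\Theta(\lambda^n),\qquad g(u)=O(\lambda^{n-|u|}).
\]

Since $\sum_aP(a\mid u)^\alpha W(ua)\le W(u)$, the rule has $Q_P(x)\ge P(x)^\alpha/W(\epsilon)$ for $x\in C$. Also $\pi_P(x)\le\pi_P(x)^\alpha\le P(x)^\alpha/g(\epsilon)^\alpha$. Thus $\pi_P(x)/Q_P(x)=O(e^{\beta_*n})$.

For the lower bound, let $n$ be large and put $b=\lceil\sqrt{n\log n}\,\rceil$. A \emph{loop} is a word of length $b$ leading from the initial state to itself. A \emph{block} consists of a model on words of length $b$, an integer $0\le i\le\lceil b\log(1/\delta)\rceil$, and a nonempty set $Y$ of loops, each of probability at least $e^{-i}$. Its coordinates are $\nu=\log|Y|$ and $\eta=-i-b\log\lambda$. There are finitely many possible pairs $(\nu,\eta)$, and both coordinates are $O(b)$.

For each $\alpha'\in[0,1]$, some model makes the $\alpha'$th powers of the loop probabilities sum to $\Theta(\Lambda(\alpha')^b)$. Sort the loops into $O(b)$ classes by their rounded log-probabilities. One class gives a block with
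\[
\nu+\alpha'\eta\ge b\beta_*-O(\log b).
\]
Apply the minimax theorem to the game whose rows are the pairs $(\nu,\eta)$ and whose two columns pay $\nu$ and $\nu+\eta$. It gives a mixture of at most two blocks under which both payoffs average at least $b\beta_*-O(\log b)$. Rounding the mixture gives a list of $m=\lfloor(n-d)/b\rfloor$ blocks with
\begin{equation}\label{eq:blocks}
\sum_j\nu_j+\min\Bigl\{0,\sum_j\eta_j\Bigr\}\ge\beta_*n-O(m\log b+b).
\end{equation}
Order the list by increasing $\eta_j$. Every suffix sum of the $\eta_j$ is then at least $\min\{0,\sum_j\eta_j\}$.

Let $P$ run the models of these blocks one after another, and be uniform on the remaining $n-mb$ positions. Fix an accepted ending of that length, which exists because $n-mb\ge d$. Concatenating one loop from each set $Y_j$ with this ending gives $\exp(\sum_j\nu_j)$ words $x\in C$. For each of them and each $t<n$, we have $G_P(x_{1:t},t+1)=O(P(x_{1:t})\lambda^{n-t})$. Keeping only the whole blocks after position $t$,
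\[
\log\frac{P(x)}{G_P(x_{1:t},t+1)}\ge\sum_{j>\lceil t/b\rceil}\eta_j-O(b)\ge\min\Bigl\{0,\sum_j\eta_j\Bigr\}-O(b).
\]
With \eqref{eq:blocks}, this gives $\log V(A_*)\ge\beta_*n-O(\sqrt{n\log n})$. Corollary~\ref{cor:search} gives the last claim.
\end{proof}

\begin{remark}
The best exponent can lie strictly between $0$ and $1$. For binary words without two consecutive $1$s and $\delta=1/4$, we have $\lambda=(1+\sqrt{13})/8$ and
\[
\Lambda(0)=\tfrac{1+\sqrt5}2,\qquad\Lambda(\tfrac12)=\sqrt{3/2},\qquad\Lambda(1)=\tfrac{3+\sqrt{21}}8 .
\]
The corresponding values of $\log\Lambda(\alpha)-\alpha\log\lambda$ are about $0.481$, $0.479$ and $0.499$. Here the rule raises the temperature of the model, although its target is the untempered conditional law.
\end{remark}

\section{Succinctly represented models}

In \cite{pachet-roy}, the algorithm receives a description from which next-token probabilities can be computed in polynomial time. Such a description might reveal more than calls do. We show, conditionally, that it does not help at either end of the curve of Theorem~\ref{thm:length}. Throughout this section the constraint is that of Section~\ref{sec:length}, $\delta$ is rational, and all models respect the floor $\delta$. We take $P^-$ to give probability $\delta$ to each letter before position $n$, and to agree with $P^+$ at position $n$.

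The randomized strong exponential time hypothesis (after \cite{impagliazzo-paturi}) states that there is no $\varepsilon>0$ for which CNF satisfiability on $N$ variables has, for every fixed clause width, a bounded-error algorithm running in time $O(2^{(1-\varepsilon)N})$.

\begin{theorem}\label{thm:seth}
Assume this hypothesis, and let $\tau,b\ge0$ satisfy $\tau+b<hr/(h+r)$. No randomized sampler running in time $e^{\tau n}$, times a polynomial in $n$ and the description size, has bias at most $bn$ on all succinct models for all large $n$.
\end{theorem}

\begin{proof}
Choose a rational $a$ with $(\tau+b)/h<a<r/(h+r)$. Given a formula on $N$ variables, let $t$ be least with $q^t\ge2^N$, and put $n=\lceil t/a\rceil$. Read the first $t$ letters as an integer modulo $2^N$, and thus as an assignment. Let the model follow $P^+$ on the first $t$ tokens. It then continues with $P^+$ if they encode a satisfying assignment, and with $P^-$ otherwise.

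Suppose that the formula is satisfiable, and let $E$ be the event that a satisfying assignment is encoded. The valid mass in $E$ is at least $Z_{P^+}e^{-ht}$. By \eqref{eq:plus}, the valid mass outside $E$ is at most $Z_{P^+}e^{-r(n-1-t)}$. Since $r(1-a)>ha$, the target gives $E$ probability $1-e^{-\Omega(n)}$. By \eqref{eq:dpi}, a sampler with bias at most $bn$ produces $E$ with probability $\Omega(e^{-bn})$. Repeating it decides satisfiability in time $e^{(\tau+b)n}$ up to polynomial factors. This is $2^{N(\tau+b)/(ah)}$ up to polynomial factors, contrary to the hypothesis.
\end{proof}

At the other end of the curve, consider replacing the model by a separately trained constrained model. A \emph{trainer} is a randomized polynomial-time algorithm that receives $1^n$ and the description of $P$, and returns a circuit computing the rational next-token probabilities of some law $Q$ on $\Sigma^n$.

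We assume \emph{lossy functions} in the following form. Two polynomial-time generators, on input $1^\ell$, output circuits $f$ on $\{0,1\}^\ell$. The first outputs injective functions, and the second outputs functions with at most $2^{\sqrt\ell}$ values. Polynomial-size circuits distinguish the two outputs with only negligible advantage. Peikert and Waters \cite{peikert-waters} construct such functions from the decisional Diffie--Hellman assumption. Switching between the two generators, as we do below, is their proof technique.

\begin{theorem}\label{thm:lossy}
Assume lossy functions. For every trainer, every $b<\min\{h,r\}$ and all large $n$, some model with a description of size polynomial in $n$ has $\KL(\pi_P\|Q)\ge bn$ with probability $1-o(1)$ over the coins of the trainer.
\end{theorem}

\begin{proof}
Choose constants $k\ge1$, $\eta>0$ and $b'>0$ with $b<b'<(1-\eta)c_k$. Put $t_i=\lfloor(1-\eta)t_i^*\rfloor$ for $0\le i\le k$, with $t_i^*$ as in \eqref{eq:cuts}. For a word $y$ of $t_k$ letters, let $E_y$ be the event of beginning with $y$. Let $P_y$ follow $P^+$ at $u$ if $u$ agrees with $y$ up to the last cut $t_i\le|u|$, and follow $P^-$ otherwise.

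We have $ht_k=(1-\eta)c_kn+O(1)$, and the valid mass of $E_y$ is $Z_{P^+}e^{-ht_k}$. As in \eqref{eq:leak}, the remaining valid mass is at most $\sum_{i<k}G_{P^+}(y_{1:t_i},t_{i+1})$. By \eqref{eq:plus}, this sum is $O(Z_{P^+}e^{-(1-\eta)c_kn-\eta rn})$. Hence $\pi_{P_y}(E_y)=1-o(1)$.

Encode words of length at most $n$ injectively by $\ell=\Theta(n)$ bits. Draw $y$ uniformly, and give the trainer the description
\[
\bigl(f,\ f(y_{1:t_1}),\dots,f(y_{1:t_k})\bigr),
\]
in which agreement with $y$ is tested by comparing values of $f$. When $f$ is injective, this describes $P_y$. When $f$ is lossy, it still describes a model, but only $2^{k\sqrt\ell}$ descriptions can arise as $y$ varies. For fixed lossy $f$ and fixed coins, the probabilities $Q(E_y)$ therefore sum over $y$ to at most $2^{k\sqrt\ell}$. Markov's inequality gives
\[
\Pr\bigl[Q(E_y)>e^{-b'n}\bigr]\le2^{k\sqrt\ell}e^{b'n-ht_k}=o(1).
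\]
Given $f$, one can draw $y$, run the trainer, and compute $Q(E_y)$ as a product of next-token probabilities, all in polynomial time. So the same probability is $o(1)$ for injective $f$. Fix an injective $f$ and a word $y$ by averaging, and apply \eqref{eq:dpi}.
\end{proof}

The constant $\min\{h,r\}$ cannot be raised. Sampling uniformly from $C$ has bias at most $hn$. Masking $\eos$ until position $n$, and then forcing it, has bias at most $rn+O(1)$, because $P(x)/Q(x)$ varies over $C$ by a factor $O(e^{rn})$. To first order, no trainer has a better worst case than the better of these two procedures.

\section{Discussion}

The lower bound gives a quantitative meaning to the incomplete coverage described in \cite{pachet-roy}. A sampler may give positive probability to every valid sequence and still almost never enter a set that carries nearly all the target mass. The upper bound shows how far this can be pushed: with a polynomial factor more calls, every valid sequence is covered to within the same factor, up to a polynomial.

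The results have three limits. They concern the worst case over models with a probability floor, and a particular trained model may be much easier. Theorems~\ref{thm:upper} and~\ref{thm:local} count calls only, and we do not claim that their potentials can be computed efficiently for arbitrary constraints. Finally, for succinct models we have proved the piece of slope $-1$ for all samplers, and the value at $\tau=0$ only for trained autoregressive samplers. We do not know whether the whole curve follows from a standard hardness assumption.

\section{Conclusion}

For black-box models with a probability floor, the function $\Gamma$ determines the worst-case bias of conditioning on any constraint, up to a polynomial factor in the number of calls and an additive $O(\log n)$. For a prescribed length it has a closed form with infinitely many linear pieces in the limit. For fixed regular languages it separates exact sampling at polynomial cost from linear bias. Throughout this setting, a well-chosen local reweighting is within $o(n)$ of every sampler that makes subexponentially many calls, so any linear gain beyond it requires exponentially many.

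\begin{thebibliography}{99}

\bibitem{pachet-roy}
Fran\c{c}ois Pachet and Pierre Roy.
\newblock Hidden Biases in Conditioning Autoregressive Models.
\newblock arXiv:2604.07855, 2026.

\bibitem{botta}
Edoardo Botta, Yuchen Li, Aashay Mehta, Jordan T. Ash, Cyril Zhang, and Andrej Risteski.
\newblock On the Query Complexity of Verifier-Assisted Language Generation.
\newblock arXiv:2502.12123, 2025.

\bibitem{lin}
Chu-Cheng Lin, Aaron Jaech, Xin Li, Matthew R. Gormley, and Jason Eisner.
\newblock Limitations of Autoregressive Models and Their Alternatives.
\newblock In \emph{Proceedings of NAACL}, 2021.

\bibitem{kim}
Minbeom Kim, Thibaut Thonet, Jos Rozen, Hwaran Lee, Kyomin Jung, and Marc Dymetman.
\newblock Guaranteed Generation from Large Language Models.
\newblock arXiv:2410.06716, 2024.

\bibitem{arnon}
Gal Arnon, Andrej Bogdanov, Paul Lou, Giulio Malavolta, Alon Rosen, and Lorenzo Taschin.
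\newblock Limitations on Autoregressive Token Generation via Sequential Sampling.
\newblock arXiv:2610.14615, 2026.

\bibitem{mazor}
Noam Mazor, Andrew Morgan, and Rafael Pass.
\newblock Language Modeling is Monotone Compression.
\newblock arXiv:2610.11031, 2026.

\bibitem{park}
Kanghee Park, Jiayu Wang, Taylor Berg-Kirkpatrick, Nadia Polikarpova, and Loris D'Antoni.
\newblock Grammar-Aligned Decoding.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{parys}
Pawe\l{} Parys, Sairam Vaidya, Taylor Berg-Kirkpatrick, and Loris D'Antoni.
\newblock Constrained Adaptive Rejection Sampling.
\newblock arXiv:2510.01902, 2025.

\bibitem{rohatgi}
Dhruv Rohatgi, Abhishek Shetty, Donya Saless, Yuchen Li, Ankur Moitra, Andrej Risteski, and Dylan J. Foster.
\newblock Taming Imperfect Process Verifiers: A Sampling Perspective on Backtracking.
\newblock arXiv:2510.03149, 2025.

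\bibitem{golowich}
Noah Golowich, Fan Chen, Dhruv Rohatgi, Raghav Singhal, Carles Domingo-Enrich, Dylan J. Foster, and Akshay Krishnamurthy.
\newblock Reject, Resample, Repeat: Understanding Parallel Reasoning in Language Model Inference.
\newblock arXiv:2603.07887, 2026.

\bibitem{aldous-vazirani}
David Aldous and Umesh Vazirani.
\newblock ``Go With the Winners'' Algorithms.
\newblock In \emph{Proceedings of FOCS}, 1994.

\bibitem{shtarkov}
Yuri M. Shtarkov.
\newblock Universal Sequential Coding of Single Messages.
\newblock \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{liu}
Ziyi Liu, Idan Attias, and Daniel M. Roy.
\newblock Sequential Probability Assignment with Contexts: Minimax Regret, Contextual Shtarkov Sums, and Contextual Normalized Maximum Likelihood.
\newblock arXiv:2410.03849, 2024.

\bibitem{haslegrave}
John Haslegrave, Thomas Sauerwald, and John Sylvester.
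\newblock Time Dependent Biased Random Walks.
\newblock \emph{ACM Transactions on Algorithms}, 18(2), 2022.

\bibitem{impagliazzo-paturi}
Russell Impagliazzo and Ramamohan Paturi.
\newblock On the Complexity of $k$-SAT.
\newblock \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{peikert-waters}
Chris Peikert and Brent Waters.
\newblock Lossy Trapdoor Functions and Their Applications.
\newblock In \emph{Proceedings of STOC}, pages 187--196, 2008.

\end{thebibliography}
\end{document}
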